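# Performance Limits of Distributed Stochastic Approximation over Stationary Doubly Stochastic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Fort and Hachem proved that distributed stochastic approximation with i.i.d. doubly stochastic gossip obeys the same Central Limit Theorems (CLT) as the centralized algorithm. We determine how far independence can be relaxed. The gossip matrices are doubly stochastic, stationary, ergodic and exogenous, and the step size is $n^{-\xi}$ with $1/2<\xi<1$. Suppose that the diagonal weights are bounded below and that the relaxation time $\tau$ of the network has a finite moment of order $1/\xi-1$. We give a necessary and sufficient condition for the last iterate to satisfy the centralized CLT for all regular observation models, and another for the Polyak average. A single scalar quadratic problem decides both questions.

The two conditions hold when $\mathbb P(\tau>x)$ is $o(x^{-1/3})$ and $o(x^{-(3-2\xi)/(1+2\xi)})$ respectively. For renewal dropouts, these tail bounds are also necessary. For $2/3<\xi<1$, we construct an example in which the last iterate satisfies the CLT while its average converges polynomially more slowly. Finally, under renewal dropouts with $\mathbb P(\tau>x)\asymp x^{-\beta}$ and $0<\beta<1/3$, the best rate on the quadratic problem, over all deterministic step sizes in $[0,1]$ and convex averaging weights, is $n^{-2\beta/(1+\beta)}$.

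## I. Introduction

A stochastic approximation algorithm seeks a zero of a mean field from noisy observations. In the distributed version, $N$ nodes share this task, and node $i$ holds an estimate $\theta_{n,i}\in\mathbb R^d$. Each iteration has two parts.

`[Local step]` Node $i$ uses its observation $Y_{n,i}$ to form $\tilde\theta_{n,i}=\theta_{n-1,i}+\gamma_nY_{n,i}$.

`[Gossip step]` Node $i$ sets $\theta_{n,i}=\sum_jW_n(i,j)\tilde\theta_{n,j}$, where $W_n$ is a random stochastic matrix.

The second order analysis of Bianchi, Fort and Hachem [1] reaches two conclusions for i.i.d. doubly stochastic matrices. First, the network has no effect on the limit law of the error. Second, averaging the iterates over time improves the rate. This paper identifies the networks with memory for which the two underlying CLTs remain true.

**Contributions.** The networks are stationary, ergodic, doubly stochastic and exogenous. The step size is $\gamma_n=n^{-\xi}$ with $1/2<\xi<1$, except in the last item.

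- Under a lower bound on the diagonal weights and a moment condition, we characterize the networks on which each CLT holds for all regular observation models (Theorem 1). If it fails for some model, then it fails for one fixed quadratic model.
- We give sufficient tail conditions (Theorem 2). Under the same moment condition, they are necessary when the times $\Lambda$ between communications are i.i.d. (Theorem 3). The last iterate then needs $\mathbb P(\Lambda>x)=o(x^{-4/3})$, and the average needs $\mathbb P(\Lambda>x)=o(x^{-4/(1+2\xi)})$. Neither requires a finite variance.
- For $2/3<\xi<1$, averaging can degrade the rate by a power of $n$. This happens with strongly convex quadratic costs and Gaussian noise, while the last iterate converges almost surely and satisfies the centralized CLT (Theorem 4).
- For renewal dropouts with tail index between $1$ and $4/3$, no deterministic step sizes in $[0,1]$ and no deterministic convex averaging restore the rate $n^{-1/2}$ on the quadratic model. We find the best rate in this class (Theorem 5).

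**Motivations and examples.** One example in [1] is a network subject to independent dropouts, so that outages have geometric lengths. A drained battery or a node out of range can cause much longer outages.

The following heuristic explains the exponent $4/3$. An outage of length $\ell$ separates the nodes by about $\gamma_n\ell$. If their local fields have different slopes, it also shifts their mean by about $(\gamma_n\ell)^2$, and later gossip does not undo this shift. The shift reaches the CLT scale $\gamma_n^{1/2}$ when $\ell\approx\gamma_n^{-3/4}$. The last iterate remembers about $m=1/\gamma_n$ steps, so the longest of $m$ outages must be small compared with $m^{3/4}$. The average remembers all $n$ steps and is therefore exposed to longer outages.

**Position w.r.t. existing works.** The closest results are [1, Theorems 5 and 6] and their extensions. Morral, Bianchi and Fort [2] allow state-dependent row-stochastic matrices that contract, in conditional mean square, at every step. Li, Liang, Chang and Zhang [3] and Hu, Ma and Eun [4] prove CLTs with prescribed, possibly increasing, communication intervals. Bonnerjee, Karmakar and Wu [5] obtain Gaussian approximation rates under regular synchronization. The conditions that these works place on the network are sufficient ones, and they do not cover stationary networks with heavy-tailed mixing times. The bias caused by heterogeneous local steps is well known; see the upper and lower bounds of Koloskova et al. [6].

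For dependent networks, consensus is studied in [7] and almost sure convergence in [8]. Redder, Ramaswamy and Karl [9] prove convergence under heavy-tailed information delays. We borrow their idea of exploiting the fact that an age increases by at most one per step. Heavy tails and long memory in the observation noise, rather than in the network, are treated in [10]. To our knowledge, the criteria and lower bounds below are new.

Regarding methods, sufficiency follows from a comparison with a linear recursion, as in [11], [12]. Necessity is harder, because products of gossip matrices can rotate the disagreement, so that contributions to the bias might cancel. We bound the bias from below by the energy that gossip dissipates, a quantity familiar from distributed averaging [13]. We then prove a deterministic lower bound on that energy (Lemma 5). It uses a known bound on the diagonal of matrix products [14].

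Section II describes the model. Section III gives a convergence result needed later. Section IV contains the criteria for the CLTs, and Section V applies them to dropouts. All proofs are in the appendix.

## II. The model and the basic assumptions

Let $N\ge2$. Stacking the estimates and the observations gives
$$\boldsymbol\theta_n=(W_n\otimes I_d)(\boldsymbol\theta_{n-1}+\gamma_n\boldsymbol Y_n),\qquad \bar{\boldsymbol\theta}_n=\frac1n\sum_{k=1}^n\boldsymbol\theta_k, \tag{1}$$
where $\mathbb E|\boldsymbol\theta_0|^2<\infty$. We write $\langle\boldsymbol x\rangle=N^{-1}\sum_ix_i$, $\boldsymbol x_\perp=\boldsymbol x-\mathbf 1\otimes\langle\boldsymbol x\rangle$ and $J=\mathbf 1\mathbf 1^T/N$. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. For $k\le n$, set
$$\Phi(k,n)=W_n\cdots W_{k+1},\qquad \varphi(k,n)=\|\Phi(k,n)-J\|,$$
with $\Phi(n,n)=I_N$.

### A. Observation and network models

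An *observation model* consists of the initial value and a probability kernel $(\mu_{\boldsymbol\theta})$ on $\mathbb R^{dN}$. Its mean field is $h(\theta)=\int\langle\boldsymbol y\rangle\mu_{\mathbf 1\otimes\theta}(d\boldsymbol y)$. Let $\mathcal F_n$ be generated by the whole sequence of gossip matrices and by $\boldsymbol\theta_0,\boldsymbol Y_1,\dots,\boldsymbol Y_n$.

**Assumption 1.**

a) $(W_n)_{n\in\mathbb Z}$ is a stationary ergodic sequence of doubly stochastic matrices.

b) $\mathbb P(\varphi(0,k)<1)>0$ for some $k\geq 1$.

c) The network is exogenous: the law of $\boldsymbol Y_{n+1}$ given $\mathcal F_n$ is $\mu_{\boldsymbol\theta_n}$.

**Assumption 2.** $\gamma_n=n^{-\xi}$ with $1/2<\xi\le1$.

A constant factor in the step size can be absorbed into the observations. The next assumption is used only for necessity.

**Assumption 3.** There is $\delta>0$ such that $W_n(i,i)\ge\delta$ almost surely, for all $i$.

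The *relaxation time* of the network is the stationary sequence
$$\tau_n=\sum_{k\le n}\varphi(k,n)=1+\|W_n-J\|+\|W_nW_{n-1}-J\|+\cdots .$$
It is almost surely finite by Lemma 1. Our moment condition is
$$\mathbb E\,\tau_0^{1/\xi-1}<\infty. \tag{M}$$
It imposes no restriction when $\xi=1$.

### B. Illustration: two networks and a test model

*1) Independent gossip.* In the setting of the CLTs of [1], we have $\mathbb E\varphi(0,k)^2\le N\rho^k$ for some $\rho<1$. Hence $\mathbb E\tau_0<\infty$, and (M) and the tail conditions of Theorem 2 hold.

*2) Renewal dropouts.* Let $\mathcal T\subset\mathbb Z$ be a stationary renewal set whose gaps are distributed as a positive integer variable $\Lambda$ with finite mean. Put $W_n=J$ for $n\in\mathcal T$, and $W_n=I_N$ otherwise. Assumptions 1a), 1b) and 3 hold. Here $\tau_n-1$ is the time since the last communication, and
$$\mathbb P(\tau_0=k)=\mathbb P(\Lambda\ge k)/\mathbb E\Lambda. \tag{2}$$
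Thus (M) means $\mathbb E\Lambda^{1/\xi}<\infty$.

*3) The test model.* Take $d=1$, $\boldsymbol\theta_0=\mathbf 1$ and
$$Y_{n,1}=1-\frac1N-\frac12\theta_{n-1,1}+\zeta_{n,1},\qquad Y_{n,i}=-\frac1N-\theta_{n-1,i}+\zeta_{n,i}\quad(i\ge2), \tag{3}$$
where the $\zeta_{n,i}$ are independent standard Gaussian variables, independent of the network. Each node runs a stochastic gradient algorithm on a strongly convex quadratic cost. The mean field is $h(\theta)=-\lambda\theta$, with $\lambda=1-1/(2N)$.

## III. A convergence result

As in [1], the CLTs are conditional on convergence. The following auxiliary result covers the examples that we need.

**Proposition 1.** *Suppose Assumptions 1 and 2 and condition (M). Suppose that, for some $\theta_\star$ and $c,C>0$, we have $(\theta-\theta_\star)^Th(\theta)\le-c|\theta-\theta_\star|^2$, $\int|\boldsymbol y|^2\mu_{\boldsymbol\theta}(d\boldsymbol y)\le C(1+|\boldsymbol\theta|^2)$ and*
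$$\Big|\int\langle\boldsymbol y\rangle\mu_{\boldsymbol\theta}(d\boldsymbol y)-h(\langle\boldsymbol\theta\rangle)\Big|\le C|\boldsymbol\theta_\perp| \tag{4}$$
*for all $\theta$ and $\boldsymbol\theta$. Then $\boldsymbol\theta_n\to\mathbf 1\otimes\theta_\star$ almost surely.*

In particular, the test model converges to $0$ under (M).

## IV. Convergence rates

### A. Assumptions on the distributions $\mu_{\boldsymbol\theta}$

We call an observation model *regular* if there are a point $\theta_\star$ and a neighborhood $\mathcal U$ of $\mathbf 1\otimes\theta_\star$ with the following properties.

1. $h(\theta_\star)=0$, and $h$ is $C^2$ near $\theta_\star$. The largest real part of the eigenvalues of $H=\nabla h(\theta_\star)$ is $-L<0$, with $L>1/2$ if $\xi=1$.
2. On $\mathcal U$, inequality (4) holds and $\int(|\boldsymbol y|^2+|\langle\boldsymbol y\rangle|^q)\mu_{\boldsymbol\theta}(d\boldsymbol y)$ is bounded for some $q>2$.
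3. The covariance of $\langle\boldsymbol y\rangle$ under $\mu_{\boldsymbol\theta}$ is continuous at $\mathbf 1\otimes\theta_\star$, where its value $\Upsilon$ is positive definite.
4. The event $E_\star=\{\boldsymbol\theta_n\to\mathbf 1\otimes\theta_\star\}$ has positive probability.

These are local forms of the hypotheses of [1, Section IV], with nondegenerate noise. Put $\mathbb P_\star=\mathbb P(\cdot\mid E_\star)$. Let $\Sigma$ solve $H\Sigma+\Sigma H^T=-\Upsilon$, with $H$ replaced by $H+I_d/2$ if $\xi=1$. The two centralized limit theorems are the following convergences in distribution under $\mathbb P_\star$:
$$\gamma_n^{-1/2}(\boldsymbol\theta_n-\mathbf 1\otimes\theta_\star)\Rightarrow\mathbf 1\otimes Z,\qquad Z\sim\mathcal N(0,\Sigma), \tag{CLT}$$
$$\sqrt n\,(\bar{\boldsymbol\theta}_n-\mathbf 1\otimes\theta_\star)\Rightarrow\mathbf 1\otimes\bar Z,\qquad \bar Z\sim\mathcal N(0,H^{-1}\Upsilon H^{-T}). \tag{ACLT}$$

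### B. Central Limit Theorems

The criteria involve sums of the relaxation time over a flat window and over an exponential window:
$$A_m=\sum_{k=1}^m\tau_k,\qquad B_m=\sum_{k\ge0}e^{-k/m}\tau_{-k}.$$
The second sum is defined for all real $m>0$.

**Theorem 1.** *Suppose Assumptions 1–3 with $\xi<1$, and condition (M). The following are equivalent:*

- *(i) (CLT) holds for every regular model;*
- *(ii) (CLT) holds for the test model;*
- *(iii) $m^{-3/2}B_m\to0$ in probability as $m\to\infty$.*

*The following are also equivalent:*

- *(i′) (ACLT) holds for every regular model;*
- *(ii′) (ACLT) holds for the test model;*
- *(iii′) $m^{-1/2-\xi}A_m\to0$ in probability as $m\to\infty$.*

The matrices need not be symmetric, and the process $(W_n)$ need not be Markovian or mixing. The criteria can be checked from the law of $\tau_0$ in the following cases.

**Theorem 2.** *Suppose Assumptions 1 and 2, and let the model be regular.*

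*a) If $\mathbb P(\tau_0>x)=o(x^{-1/3})$, then (CLT) holds.*

*b) If $\xi<1$ and $\mathbb P(\tau_0>x)=o(x^{-(3-2\xi)/(1+2\xi)})$, then (ACLT) holds.*

*c) If $\mathbb P(\tau_0>x)=O(x^{-\beta})$ with $0<\beta<1$, then, under $\mathbb P_\star$,*
$$|\boldsymbol\theta_n-\mathbf 1\otimes\theta_\star|=O_P\big(\gamma_n^{1/2}+\gamma_n^{2\beta/(1+\beta)}\big).$$
*If in addition $\xi<1$, then*
$$|\bar{\boldsymbol\theta}_n-\mathbf 1\otimes\theta_\star|=O_P\big(n^{-1/2}+n^{\frac{1-\beta}{1+\beta}-\xi}\big).$$

## V. An application framework: long dropouts

Throughout this section, the test model is run on the renewal dropout network.

### A. Sharpness of the tail conditions

**Theorem 3.** *Let $\gamma_n=n^{-\xi}$ with $1/2<\xi<1$, and suppose $\mathbb E\Lambda^{1/\xi}<\infty$. Then*
$$\text{(CLT)}\iff\mathbb P(\Lambda>x)=o(x^{-4/3}),\qquad \text{(ACLT)}\iff\mathbb P(\Lambda>x)=o(x^{-4/(1+2\xi)}).$$

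By (2), the symbol $o$ cannot be replaced by $O$ in Theorem 2b), nor in Theorem 2a) when $3/4<\xi<1$. When $\xi\le3/4$, condition (M) already implies the hypothesis of Theorem 2a).

### B. Averaging can degrade the rate

**Theorem 4.** *Let $\gamma_n=n^{-\xi}$ with $2/3<\xi<1$. Suppose that $\mathbb P(\Lambda>x)\asymp x^{-1-\beta}$, where $\beta$ lies in the nonempty interval*
$$\max\Big(\frac13,\frac1\xi-1\Big)<\beta<\frac{2-\xi}{2+\xi}.$$
*Then $\boldsymbol\theta_n\to0$ almost surely and (CLT) holds, so that $|\boldsymbol\theta_n|$ is of order $n^{-\xi/2}$. On the other hand,*
$$\alpha:=\xi-\frac{1-\beta}{1+\beta}<\frac\xi2,$$
*and both $n^\alpha|\bar{\boldsymbol\theta}_n|$ and its reciprocal are bounded in probability.*

For instance, take $\xi=0.7$, the exponent used in the simulations of [1], and $\beta=0.45$. The last iterate has error of order $n^{-0.35}$. The average has error of order $n^{-0.3206\ldots}$, whereas independent dropouts would give $n^{-0.5}$.

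### C. A lower bound for arbitrary deterministic tunings

**Theorem 5.** *Suppose that $\mathbb P(\Lambda>x)\asymp x^{-1-\beta}$ with $0<\beta<1/3$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all deterministic steps $\gamma_1,\dots,\gamma_n\in[0,1]$ and every deterministic probability vector $(p_0,\dots,p_n)$,*
$$\mathbb P\Big(\sum_{j=0}^np_j\langle\boldsymbol\theta_j\rangle\ge c\,n^{-2\beta/(1+\beta)}\Big)\ge c.$$
*With $\gamma_k=1/k$, the last iterate satisfies $|\boldsymbol\theta_n|=O_P(n^{-2\beta/(1+\beta)})$.*

The steps and weights may depend on the horizon and on the law of the network. The theorem does not cover rules that react to the observed outages, such as suspending the local step.

## Appendix

### A. Notations and preliminary facts

The letters $c,C$ denote positive deterministic constants, and $K$ denotes an almost surely finite random constant. Their values may change from line to line. Put $\mathbb E_0=\mathbb E[\cdot\mid\mathcal F_0]$ and $t_n=\sum_{k=1}^n\gamma_k$. Inequalities between vectors are entrywise, and $e_1$ is the first basis vector of $\mathbb R^N$.

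If $\xi<1$, then $\log(\gamma_{j-1}/\gamma_j)=o(\gamma_j)$. Hence, for each $a>0$ and all $k\le n$,
$$\gamma_k\le C\gamma_ne^{a(t_n-t_k)},\qquad \sum_{j=1}^n\gamma_j^2e^{-a(t_n-t_j)}\le C\gamma_n,\qquad \gamma_k\sum_{j\ge k}e^{-a(t_j-t_k)}\le C. \tag{5}$$
The last two bounds follow from the first, applied with $a/2$.

Double stochasticity gives $\varphi\le1$ and $\varphi(k,n)\le\varphi(k,j)\varphi(j,n)$ for $k\le j\le n$. Consequently,
$$1\le\tau_n\le\tau_{n-1}+1. \tag{6}$$
Iterating (1) also gives
$$|\boldsymbol\theta_{\perp,n}|\le\varphi(1,n)|\boldsymbol\theta_0|+\sum_{k=1}^n\gamma_k\varphi(k,n)|\boldsymbol Y_k|. \tag{7}$$

**Lemma 1.** *Under Assumptions 1 and 2, almost surely, $\tau_n<\infty$ and*
$$d_n:=\sum_{k=1}^n\gamma_k\varphi(k,n)\le K\gamma_n\tau_n,$$
*where $K$ is $\mathcal F_0$-measurable. If (M) holds, then $\gamma_n\tau_n\to0$ and $\sum_n\gamma_n^2\tau_n<\infty$ almost surely.*

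*Proof.* Choose $k_0$ and $r<1$ such that $\mathbb P(\varphi(0,k_0)\le r)>0$. Call $j$ good if $\varphi(j,j+k_0)\le r$. If $[a,b-k_0]$ contains $M$ good integers, at least $M/k_0$ of them are congruent modulo $k_0$, so $\varphi(a,b)\le r^{M/k_0}$. By the ergodic theorem, $\varphi(-n,0)$ and $\varphi(\lceil n/2\rceil,n)$ therefore decay exponentially, almost surely.

The first decay gives $\tau_0<\infty$. The second gives the bound on $d_n$, because
$$d_n\le n\,\varphi(\lceil n/2\rceil,n)+2\gamma_n\tau_n.$$

Now assume (M) and put $u_n=\gamma_n\tau_n$. By stationarity,
$$\mathbb E\sum_n\gamma_nu_n\mathbb 1_{u_n\le1}=\mathbb E\Big[\tau_0\sum_{n\ge\tau_0^{1/\xi}}n^{-2\xi}\Big]\le C\,\mathbb E\tau_0^{1/\xi-1}<\infty.$$
By (6), $u_n\le u_{n-1}+\gamma_n$. Once $\gamma_n\le1/2$, the sequence $v_n=\min(u_n,1/2)^2$ thus satisfies
$$v_n-v_{n-1}\le2\gamma_nu_n\mathbb 1_{u_n\le1}.$$
Its positive increments are summable, so it converges almost surely. The limit is zero, since $u_n\to0$ in probability. The indicators above are then eventually equal to one, which proves the last claim. ∎

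### B. Proof of Proposition 1

Take $\theta_\star=0$ and put $M_n^2=1+\max_{k\le n}\mathbb E_0|\boldsymbol\theta_k|^2$. By (7) and Minkowski's inequality,
$$(\mathbb E_0|\boldsymbol\theta_{\perp,n}|^2)^{1/2}\le Cd_nM_n.$$
Gossip does not increase the norm. Expanding $|\boldsymbol\theta_{n-1}+\gamma_n\boldsymbol Y_n|^2$ and using $\boldsymbol\theta^T\boldsymbol y=N\langle\boldsymbol\theta\rangle^T\langle\boldsymbol y\rangle+\boldsymbol\theta_\perp^T\boldsymbol y$, we obtain
$$\mathbb E[|\boldsymbol\theta_n|^2\mid\mathcal F_{n-1}]\le(1-2c\gamma_n)|\boldsymbol\theta_{n-1}|^2+r_n,$$
where
$$r_n=C\gamma_n|\boldsymbol\theta_{\perp,n-1}|(1+|\boldsymbol\theta_{n-1}|)+C\gamma_n^2(1+|\boldsymbol\theta_{n-1}|^2).$$
For $n\ge2$, we have $\mathbb E_0r_n\le a_nM_{n-1}^2$ with $a_n=C(\gamma_nd_{n-1}+\gamma_n^2)$. The sequence $(a_n)$ is summable by Lemma 1. Since $M_n^2\le(1+a_n)M_{n-1}^2$, the sequence $(M_n)$ is bounded, and $\sum_nr_n<\infty$ almost surely.

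By the Robbins–Siegmund theorem [15], $|\boldsymbol\theta_n|^2$ converges and $\sum_n\gamma_n|\boldsymbol\theta_{n-1}|^2<\infty$. The limit is zero because $\sum_n\gamma_n=\infty$. ∎

### C. Proof of Theorem 1: sufficiency

We use the following classical result on linear recursions; see [11], [12].

**Fact.** *Let $\gamma_n$, $H$ and $\Upsilon$ be as in Assumption 2 and Section IV-A. Let $(\varepsilon_n)$ be martingale increments whose conditional moments of some order $q>2$ are bounded by a constant, and whose conditional covariances converge almost surely to $\Upsilon$. Define*
$$z_0=0,\qquad z_n=z_{n-1}+\gamma_n(Hz_{n-1}+\varepsilon_n).$$
*Then $z_n\to0$ almost surely and $\gamma_n^{-1/2}z_n\Rightarrow\mathcal N(0,\Sigma)$. If $\xi<1$, then also $n^{-1/2}\sum_{k\le n}z_k\Rightarrow\mathcal N(0,H^{-1}\Upsilon H^{-T})$.*

Fix $\nu\in(0,L)$, with $\nu>1/2$ if $\xi=1$. Define
$$R_n=\sum_{k=1}^ne^{-\nu(t_n-t_k)}\gamma_k^2\tau_k,\qquad S_n=\sum_{k=1}^n\gamma_k\tau_k.$$

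**Lemma 2.** *Suppose Assumptions 1 and 2, and let the model be regular. On an enlarged probability space, there is a sequence $(z_n)$ that has the Gaussian limits of the Fact under $\mathbb P_\star$ and satisfies, under $\mathbb P_\star$,*
$$|\boldsymbol\theta_n-\mathbf 1\otimes(\theta_\star+z_n)|=O_P(1)(R_n+\gamma_n).$$
*If $\xi<1$, then also*
$$\sum_{k=1}^n|\boldsymbol\theta_k-\mathbf 1\otimes(\theta_\star+z_k)|=O_P(1)\,S_n.$$

*Proof.* Take $\theta_\star=0$. Choose $\nu'\in(\nu,L)$ and a norm $|\cdot|_*$ such that $|(I+\gamma H)x|_*\le(1-\nu'\gamma)|x|_*$ for all small $\gamma>0$.

*Construction of $z_n$.* Let $\mathcal U$ contain the closed ball of radius $r$. Choose $n_j\uparrow\infty$ such that
$$\mathbb P_\star\Big(\sup_{n\ge n_j}|\boldsymbol\theta_{n-1}|>r/j\Big)\le2^{-j}.$$
Put $r_n=r/j$ for $n_j\le n<n_{j+1}$, and $r_n=r$ for $n<n_1$. By the Borel–Cantelli lemma, $\chi_n=\mathbb 1\{|\boldsymbol\theta_{n-1}|\le r_n\}$ is eventually equal to one, $\mathbb P_\star$-almost surely.

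When $\chi_n=1$, set $\varepsilon_n=\langle\boldsymbol Y_n\rangle-\int\langle\boldsymbol y\rangle\mu_{\boldsymbol\theta_{n-1}}(d\boldsymbol y)$. Otherwise, let $\varepsilon_n$ be an independent $\mathcal N(0,\Upsilon)$ variable, which we adjoin to $\mathcal F_n$. The Fact applies to $(\varepsilon_n)$. By orthogonality of the increments,
$$\mathbb E_0|z_n|^2\le C\sum_{k\le n}\gamma_k^2e^{-2\nu(t_n-t_k)}\le C\gamma_n.$$

If $E\in\mathcal F_m$ has positive probability, the Fact also applies to $(\varepsilon_n\mathbb 1_{n>m})$ under $\mathbb P(\cdot\mid E)$. The first $m$ increments contribute only $O(e^{-\nu t_n})$ to $z_n$, so the Gaussian limits hold under $\mathbb P(\cdot\mid E)$. Approximating $E_\star$ by such events shows that they hold under $\mathbb P_\star$.

*Comparison.* Define
$$U_n=|z_n|^2+\sum_{k=1}^n\gamma_k\varphi(k,n)(1+\chi_k|\boldsymbol Y_k|).$$
Lemma 1 gives $\mathbb E_0U_n\le K_0\gamma_n\tau_n$, where $K_0$ is finite and $\mathcal F_0$-measurable. On $E_\star$, only finitely many $\chi_k$ vanish, so (7) gives $|\boldsymbol\theta_{\perp,n}|\le KU_n$.

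Put $\Delta_n=\langle\boldsymbol\theta_n\rangle-z_n$. We have $\langle\boldsymbol\theta_n\rangle=\langle\boldsymbol\theta_{n-1}\rangle+\gamma_n\langle\boldsymbol Y_n\rangle$. On $E_\star$, for large $n$, inequality (4) and Taylor's formula therefore give
$$|\Delta_n|_*\le(1-\nu'\gamma_n)|\Delta_{n-1}|_*+C\gamma_n\big(|\Delta_{n-1}|^2+|z_{n-1}|^2+|\boldsymbol\theta_{\perp,n-1}|\big).$$
Since $\Delta_n\to0$ on $E_\star$, the term $|\Delta_{n-1}|^2$ is eventually absorbed by replacing $\nu'$ with $\nu$. Iterating, and enlarging $K$ to cover the initial terms, we get
$$|\Delta_n|\le K\sum_{k=1}^ne^{-\nu(t_n-t_k)}\gamma_kU_k\qquad\text{on }E_\star. \tag{8}$$
The sum in (8) has conditional mean at most $K_0R_n$. By the conditional Markov inequality, it is $O_P(1)R_n$. Moreover $U_n=O_P(\gamma_n)$, because $(\tau_n)$ is tight. This proves the first estimate.

If $\xi<1$, then (8) and (5) give $\sum_{k\le n}|\Delta_k|\le K\sum_{k\le n}U_k$. The last sum has conditional mean at most $K_0S_n$, which proves the second estimate. ∎

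By Lemma 2, (CLT) holds if $R_n=o_P(\sqrt{\gamma_n})$, and (ACLT) holds if $S_n=o_P(\sqrt n)$.

*Proof of (iii)⇒(i).* By (5) and the inequality $t_n-t_k\ge(n-k)\gamma_n$,
$$R_n\le C\gamma_n^2\sum_{k\ge0}e^{-\nu\gamma_nk/2}\tau_{n-k}\ \overset{\text{law}}{=}\ C\gamma_n^2B_{2/(\nu\gamma_n)}. \tag{9}$$
Under (iii), this is $o_P(\sqrt{\gamma_n})$.

*Proof of (iii′)⇒(i′).* By stationarity and concavity,
$$\mathbb E\min\Big(1,\frac{S_n}{\sqrt n}\Big)=\frac1n\sum_{j=1}^n\mathbb E\min\Big(1,\frac1{\sqrt n}\sum_{k=1}^n\gamma_k\tau_{k+j}\Big)\le\mathbb E\min\Big(1,\frac{t_nA_{2n}}{n^{3/2}}\Big).$$
Since $t_n=O(n^{1-\xi})$, the right side tends to zero under (iii′). ∎

### D. Proof of Theorem 2

**Lemma 3.** *Let $0<\beta<1$, $s=2/(1+\beta)$ and $p=\beta/4$. If $\mathbb P(\tau_0>x)=O(x^{-\beta})$, then $\mathbb EA_m^p=O(m^{sp})$. The same holds with $o$ in place of $O$ in both places.*

*Proof.* Let $\ell\ge1$. If $\tau_j\le\ell$ at all multiples $j$ of $\lceil\ell\rceil$ in $[0,m]$, then (6) gives $\tau_k\le2\ell$ for $1\le k\le m$. A union bound and Markov's inequality yield
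$$\mathbb P(A_m>\ell^2)\le\Big(1+\frac m\ell\Big)\mathbb P(\tau_0>\ell)+\frac m{\ell^2}\mathbb E\min(\tau_0,2\ell)\le\epsilon(\ell)\big(\ell^{-\beta}+m\ell^{-1-\beta}\big).$$
Here the function $\epsilon$ is bounded, and it tends to zero in the $o$ case. Taking $\ell=ym^{s/2}\ge1$ gives
$$\mathbb P(A_m>y^2m^s)\le\epsilon(ym^{s/2})\,(y^{-\beta}+y^{-1-\beta}).$$
In particular, $\mathbb P((A_m/m^s)^p>u)\le Cu^{-2}$ for $u\ge1$. The variables $(A_m/m^s)^p$ are therefore uniformly integrable. In the $o$ case, they also tend to zero in probability. ∎

Assume the hypothesis of Lemma 3. Split the sums below into blocks, and use stationarity and the subadditivity of $x\mapsto x^p$. For every $a<s$, this gives
$$\mathbb EB_m^p\le\sum_{r\ge0}e^{-rp}\,\mathbb EA_{\lceil m\rceil}^p=O(m^{sp}),$$
$$\mathbb E\Big(\sum_{k=1}^nk^{-a}\tau_k\Big)^p\le C\sum_{r\geq 0:\,2^r\le n}2^{-rap}\,\mathbb EA_{2^r}^p=O(n^{(s-a)p}).$$

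If $\xi<1$, these bounds and (9) yield
$$R_n=O_P(\gamma_n^{2-s}),\qquad S_n=O_P(n^{s-\xi}). \tag{10}$$
If $\xi=1$, then $R_n\le Cn^{-\nu}\sum_{k\le n}k^{\nu-2}\tau_k$. For $\beta\le1/3$ we have $2-\nu<3/2\le s$, so the first bound in (10) still holds. In the $o$ case, all these bounds hold with $o$.

We conclude with Lemma 2. Part a) corresponds to $s=3/2$, and part b) to $s=1/2+\xi$. Part c) follows from (10), using part a) for the last iterate when $\beta>1/3$. ∎

### E. A lower bound on the dissipated energy

In this subsection, the $W_k$ are deterministic doubly stochastic matrices with diagonal entries at least $\delta$. We may assume $\delta\le1/N$. Apart from the explicit constant, the first lemma is a special case of [14, Proposition 3]. We include a short proof.

**Lemma 4.** *For all $k\le n$, the $(1,1)$ entry of $\Phi(k,n)$ is at least $\kappa=(\delta/N)^N$.*

*Proof.* Put $v_j=\Phi(k,j)e_1$. Let $r_j$ be one plus the number of entries of $v_j$ that exceed $v_{j,1}$. Let $T_l(j)$ be the sum of the $N-l+1$ smallest entries of $v_j$. By double stochasticity, $T_l(j)$ is nondecreasing in $j$. Also, $v_{j,1}\ge T_{r_j}(j)/N$.

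It suffices to show, by induction on $l$, that $r_j=l$ implies $T_l(j)\ge(\delta/N)^{l-1}$. For $l=1$, we have $T_1(j)=1$. For $l>1$, let $i\le j$ be the first time at which $r_i\ge l$. Then $i>k$ and $r_{i-1}<l$, so $v_{i-1,1}\ge(\delta/N)^{l-2}/N$ by the induction hypothesis. Hence
$$T_l(j)\ge T_l(i)\ge v_{i,1}\ge\delta v_{i-1,1}\ge(\delta/N)^{l-1}.\qquad∎$$

**Lemma 5.** *Let $w_1,\dots,w_n\ge0$. Define $y_0=0$ and*
$$\tilde y_k=y_{k-1}+w_ke_1,\qquad y_k=W_k\tilde y_k.$$
*There is $c>0$, depending only on $N$ and $\delta$, such that*
$$\mathcal E:=|y_{\perp,n}|^2+\sum_{k=1}^n\big(|\tilde y_k|^2-|y_k|^2\big)\ \ge\ c\sum_{1\le k\le j\le n}w_kw_j\varphi(k,j).$$

*Proof.* For $k>n$, set $W_k=J$ and $w_k=0$. Then $\mathcal E=\sum_{k\ge1}D_k$, where $D_k=|\tilde y_k|^2-|y_k|^2\ge0$.

Put $\eta=\kappa^2/2$ and $\sigma_0=0$. Let $\sigma_r$ be the first $j>\sigma_{r-1}$ such that $\Phi(\sigma_{r-1},j)e_1\ge\eta\mathbf 1$. These times are finite. For the block $I_r=(\sigma_{r-1},\sigma_r]$, define
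$$\omega_r=\sum_{k\in I_r}w_k,\qquad g_r=\max_{k\in I_r}\big(\tilde y_{k,1}-\min_i\tilde y_{k,i}\big),\qquad o_r=\operatorname{osc}(y_{\sigma_r}),$$
where $\operatorname{osc}(y)=\max_iy_i-\min_iy_i$. The smallest coordinate never decreases along the sequence $y_0,\tilde y_1,y_1,\dots$

*Step 1: $\sum_rg_r^2\le2\mathcal E/(\eta\kappa)^2$.* Let $k\in I_r$ attain $g_r$. Put $m=\min_i\tilde y_{k,i}$ and $u=m+\eta\kappa g_r$. For $j\ge k$,
$$y_j\ge\Phi(k-1,j)\tilde y_k\ge m\mathbf 1+g_r\Phi(k-1,j)e_1.$$
By Lemma 4, $y_{j,1}\ge u$ for all $j\ge k$. Moreover,
$$\Phi(k-1,\sigma_{r+1})e_1\ge\kappa\,\Phi(\sigma_r,\sigma_{r+1})e_1\ge\kappa\eta\mathbf 1,$$
so $y_{\sigma_{r+1}}\ge u\mathbf 1$.

Let $F(y)=\sum_i(u-y_i)_+^2$. We have shown that $F(\tilde y_{j+1})=F(y_j)$ for $j\ge k$, and that $F(y_{\sigma_{r+1}})=0$. The function $x\mapsto x^2-(u-x)_+^2$ is convex. Jensen's inequality and double stochasticity therefore give $F(\tilde y_j)-F(y_j)\le D_j$. Hence
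$$(\eta\kappa g_r)^2\le F(\tilde y_k)\le\sum_{j\in I_r\cup I_{r+1}}D_j.$$
Summing over $r$ proves the claim.

*Step 2: $o_r\le g_r+(1-\eta)o_{r-1}$.* Write $a=\sigma_{r-1}$ and $b=\sigma_r$, and now put $u=\min_iy_{b,i}+g_r$. For $k\in I_r$, we have $y_{k-1,1}\le\tilde y_{k,1}\le u$. Adding $w_ke_1$ thus leaves $(y_{k-1}-u\mathbf 1)_+$ unchanged. By Jensen's inequality,
$$(y_b-u\mathbf 1)_+\le\Phi(a,b)(y_a-u\mathbf 1)_+.$$
The vector $(y_a-u\mathbf 1)_+$ has first entry zero, and its other entries are at most $o_{r-1}$. Each row of $\Phi(a,b)$ puts weight at least $\eta$ on the first entry. Therefore $\max_iy_{b,i}\le u+(1-\eta)o_{r-1}$, as claimed.

*Step 3: $\kappa\omega_r/2\le g_r+o_{r-1}$.* Keep the notation $a,b$. By the minimality of $b$, there is an index $i$ with $\Phi(a,b-1)_{i1}<\eta$. This is also true when $b=a+1$, since $N\ge2$. For $k\in I_r$, Lemma 4 gives
$$\kappa\,\Phi(k-1,b-1)_{i1}\le\Phi(a,b-1)_{i1}<\kappa^2/2,\qquad \Phi(k-1,b-1)_{11}\ge\kappa.$$
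Subtract coordinate $i$ from coordinate $1$ in the identity
$$\tilde y_b=\Phi(a,b-1)y_a+\sum_{k\in I_r}w_k\Phi(k-1,b-1)e_1.$$
This gives $g_r\ge\kappa\omega_r/2-o_{r-1}$.

*Step 4: conclusion.* Since $o_0=0$, Step 2 gives $\sum_ro_r^2\le\eta^{-2}\sum_rg_r^2$. Steps 1 and 3 then give $\sum_r\omega_r^2\le C\mathcal E$.

The matrix product over a complete block contracts $\operatorname{osc}$ by the factor $1-\eta$, and no stochastic matrix increases it. Also, $|y_\perp|\le\sqrt N\operatorname{osc}(y)$ and $\operatorname{osc}(y)\le2|y|$. For $k\le j$ with $k\in I_r$ and $j\in I_{r'}$, it follows that $\varphi(k,j)\le C(1-\eta)^{r'-r}$. Therefore
$$\sum_{k\le j}w_kw_j\varphi(k,j)\le C\sum_{r\le r'}(1-\eta)^{r'-r}\omega_r\omega_{r'}\le C\sum_r\omega_r^2\le C\mathcal E.\qquad∎$$

### F. Proof of Theorem 1: necessity

By Proposition 1, the test model is regular and $\mathbb P_\star=\mathbb P$. Thus (i) implies (ii), and (i′) implies (ii′).

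For this model, put $x_n=\mathbb E_0\boldsymbol\theta_n$. Then $x_0=\mathbf 1$ and
$$\tilde x_n=x_{n-1}+\gamma_nf(x_{n-1}),\qquad x_n=W_n\tilde x_n,\qquad f(x)=-x-\frac{\mathbf 1}N+\Big(1+\frac{e_1^Tx}2\Big)e_1. \tag{11}$$
For any steps in $[0,1]$, the local step moves the first coordinate toward $2-2/N$ and the others toward $-1/N$, without overshooting. Hence $x_n\in[-1/2,2]^N$ for all $n$.

The noise part of the iterate is
$$\boldsymbol\theta_n-x_n=\sum_{k=1}^n\gamma_kM_{k,n}\boldsymbol\zeta_k,\qquad M_{k,n}=W_n\Gamma_n\cdots W_{k+1}\Gamma_{k+1}W_k, \tag{12}$$
where $\Gamma_j=\operatorname{diag}(1-\gamma_j/2,1-\gamma_j,\dots,1-\gamma_j)$. Given $\mathcal F_0$, it is a centered Gaussian process. Since $\|M_{k,n}\|\le e^{-(t_n-t_k)/2}$, the bounds (5) give, for $\xi<1$,
$$\operatorname{Var}(\langle\boldsymbol\theta_n\rangle\mid\mathcal F_0)\le C\gamma_n,\qquad \operatorname{Var}(\langle\bar{\boldsymbol\theta}_n\rangle\mid\mathcal F_0)\le C/n. \tag{13}$$

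**Lemma 6.** *Under the hypotheses of Theorem 1, there is an almost surely finite index $j_0$ such that, for all $n\geq 1$,*
$$\langle x_n\rangle\ge c\sum_{j=j_0}^ne^{-4(t_n-t_j)}\gamma_j^2\tau_j-C\gamma_n, \tag{14}$$
$$\sum_{i=1}^n\langle x_i\rangle\ge c\,\gamma_n\big(A_{\lfloor n/2\rfloor}-A_{j_0}\big)_+-Ct_n. \tag{15}$$

*Proof.* Let $G(x)=4N\langle x\rangle-|x|^2$. A direct computation gives
$$\nabla G(x)^Tf(x)=-4N\lambda\langle x\rangle+2|x|^2-(e_1^Tx)^2\ge-\lambda G(x).$$
The gossip step increases $G$ by exactly $D_k'=|\tilde x_k|^2-|x_k|^2$. Since $f(x_{k-1})$ is bounded,
$$G(x_k)\ge(1-\lambda\gamma_k)G(x_{k-1})+D_k'-C\gamma_k^2.$$
Put $\pi_{k,n}=\prod_{j=k+1}^n(1-\gamma_j)$. We iterate this inequality, using $G(x_0)\ge0$, $1-\lambda\gamma_j\ge(1-\gamma_j)^2$ and (5). The result is
$$4N\langle x_n\rangle\ge|x_n|^2+\sum_{k=1}^n\pi_{k,n}^2D_k'-C\gamma_n.$$

Fix $n$ and apply Lemma 5 with
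$$w_k=\gamma_k\pi_{k,n}(1+x_{k-1,1}/2)\ge\tfrac34\gamma_k\pi_{k,n}.$$
By (11), the vectors $y_k$ and $\tilde y_k$ differ from $\pi_{k,n}x_k$ and $\pi_{k,n}\tilde x_k$ by the same multiple of $\mathbf 1$. Hence $D_k=\pi_{k,n}^2D_k'$ and $|y_{\perp,n}|\le|x_n|$. It follows that
$$\langle x_n\rangle\ge c\sum_{j=1}^n\gamma_j^2\pi_{j,n}^2\sum_{k=1}^j\pi_{k,j}\varphi(k,j)-C\gamma_n. \tag{16}$$

It remains to compare the inner sum with $\tau_j$. Put $m=\lfloor j^\xi\rfloor$. By Lemma 1, there is a finite random $j_0$ such that $m\le j/2$, $\gamma_j\le1/4$ and $\tau_{j-m}\le m$ for all $j\ge j_0$. For such $j$, let $T=\sum_{j-m<k\le j}\varphi(k,j)$. By monotonicity, $\varphi(j-m,j)\le T/m$. Therefore
$$\tau_j\le T+\varphi(j-m,j)\,\tau_{j-m}\le2T.$$
For $j-m<k\le j$, we have $\pi_{k,j}\ge(1-2\gamma_j)^m\ge e^{-4}$. Also, $\pi_{j,n}\ge e^{-2(t_n-t_j)}$. Substituting these bounds in (16) proves (14).

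Finally, for $j\le n/2$, we have $\sum_{i=j}^ne^{-4(t_i-t_j)}\ge e^{-4}/\gamma_j$. Summing (14) thus gives (15). ∎

*A centered Gaussian limit forces the bias to vanish.* Suppose that, given $\mathcal F_0$, a variable $X_n$ has law $\mathcal N(a_n,\sigma_n^2)$. Suppose also that $\sigma_n\le C$ and $a_n\ge-\epsilon_n$ for a deterministic sequence $\epsilon_n\downarrow0$. We claim that if $X_n$ converges in law to a centered Gaussian variable, then $a_n\to0$ in probability.

Indeed, let $\psi(a,\sigma)=\mathbb E\arctan(a+\sigma\zeta)$, with $\zeta$ standard Gaussian. This function is continuous and vanishes at $a=0$. It is strictly increasing and $1$-Lipschitz in $a$. For each $\epsilon>0$,
$$\mathbb E\arctan X_n\ge\mathbb P(a_n>\epsilon)\min_{0\le\sigma\le C}\psi(\epsilon,\sigma)-\epsilon_n.$$
The minimum is positive and the left side tends to zero, which proves the claim.

*Proof of (ii)⇒(iii).* By (13) and (14), the claim applies to $X_n=\gamma_n^{-1/2}\langle\boldsymbol\theta_n\rangle$. Hence $\langle x_n\rangle=o_P(\sqrt{\gamma_n})$. Keep only the terms $j\ge n/2$ in (14), for which $t_n-t_j\le2\gamma_n(n-j)$. By stationarity,
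$$\gamma_n^{3/2}\sum_{0\le k\le n/2}e^{-8k\gamma_n}\tau_{-k}\to0\quad\text{in probability}.$$
By (M) and the Borel–Cantelli lemma, $\tau_{-k}\le k^{\xi/(1-\xi)}$ for all large $k$. Since $n\gamma_n=n^{1-\xi}$, the corresponding sum over $k>n/2$ tends to zero almost surely. This proves (iii) along the sequence $m=1/(8\gamma_n)$. The full limit follows, because $B_m$ increases with $m$ and $\gamma_{n+1}/\gamma_n\to1$.

*Proof of (ii′)⇒(iii′).* Since $t_n=o(\sqrt n)$, the bounds (13) and (15) show that the claim applies to $X_n=\sqrt n\langle\bar{\boldsymbol\theta}_n\rangle$. Then (15) gives $\gamma_nA_{\lfloor n/2\rfloor}=o_P(\sqrt n)$, which is (iii′). ∎

### G. Proof of Theorems 3 and 4

**Lemma 7.** *Let $F\subset\mathbb Z$ be finite, let $\ell_k>0$ for $k\in F$, and put $Q=\sum_{k\in F}\mathbb P(\Lambda>\ell_k)$. The probability that some $k\in F\cap\mathcal T$ is followed by a gap longer than $\ell_k$ is at least*
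$$\frac{Q}{(1+2Q)\,\mathbb E\Lambda}.$$

*Proof.* Let $X$ count these points. Then $\mathbb EX=Q/\mathbb E\Lambda$. Given $k'\in\mathcal T$, the gap after $k'$ is independent of the past. Thus, for $k<k'$, the probability that both points are counted is at most $\mathbb P(k\text{ is counted})\,\mathbb P(\Lambda>\ell_{k'})$. It follows that $\mathbb EX^2\le(1+2Q)\mathbb EX$. We conclude with the inequality $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

*Proof of Theorem 3.* Sufficiency follows from (2), Proposition 1 and Theorem 2.

For necessity, Theorem 1 gives $A_m=o_P(m^s)$, with $s=3/2$ under (CLT) and $s=1/2+\xi$ under (ACLT). In the first case, we use the fact that $A_m$ has the law of $\sum_{0\le k<m}\tau_{-k}\le eB_m$.

A gap longer than $m^{s/2}$ that starts in $[1,m]$ forces $A_{2m}\ge m^s/2$. Its probability must therefore tend to zero. Lemma 7 then gives $m\,\mathbb P(\Lambda>m^{s/2})\to0$. By monotonicity, $\mathbb P(\Lambda>x)=o(x^{-2/s})$. ∎

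*Proof of Theorem 4.* Condition (M) holds because $\beta>1/\xi-1$. Proposition 1 and Theorem 2 give almost sure convergence, (CLT), and the bound $|\bar{\boldsymbol\theta}_n|=O_P(n^{-\alpha})$. The inequality $\alpha<\xi/2$ is equivalent to $\beta<(2-\xi)/(2+\xi)$.

Put $s=2/(1+\beta)$, so that $\alpha=1+\xi-s$. With probability tending to one, the first $\lfloor m/(2\mathbb E\Lambda)\rfloor$ complete gaps after time $1$ lie in $[1,m]$. These gaps are i.i.d. For fixed $\epsilon>0$ and large $m$, the probability that all of them are at most $\epsilon m^{s/2}$ is at most $\exp(-c\epsilon^{-1-\beta})$. A gap of length $\ell$ contributes at least $\ell^2/2$ to $A_m$. Hence $m^s/A_m=O_P(1)$.

By (13) and (15), and since $\alpha<1/2<\xi$,
$$n^\alpha\langle\bar{\boldsymbol\theta}_n\rangle\ge c\,n^{-s}A_{\lfloor n/2\rfloor}-o_P(1).$$
This gives the required lower bound. ∎

### H. Proof of Theorem 5

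The upper bound follows from (2), Proposition 1 and Theorem 2c) with $\xi=1$, since $\lambda>1/2$.

For the lower bound, put $\hat\theta=\sum_jp_j\langle\boldsymbol\theta_j\rangle$. With $\pi_{k,j}$ as in the proof of Lemma 6, define
$$w_0=\sum_{j=0}^np_j\pi_{0,j},\qquad w_k=\gamma_k\sum_{j=k}^np_j\pi_{k,j}\quad(1\le k\le n).$$
These numbers are nonnegative and sum to one. Moreover, $w_k\le\gamma_k$ for $k\ge1$.

*Conditional mean and variance.* On the dropout network, (11) gives $x_{\perp,k}=s_k(e_1-\mathbf 1/N)$. Here $s_0=0$, $s_k=0$ for $k\in\mathcal T$, and otherwise
$$s_k=(1-\gamma_k)s_{k-1}+\gamma_k(1+x_{k-1,1}/2)\ge(1-\gamma_k)s_{k-1}+\tfrac34\gamma_k. \tag{17}$$
Furthermore,
$$\langle x_k\rangle=(1-\lambda\gamma_k)\langle x_{k-1}\rangle+\gamma_k\frac{N-1}{2N^2}s_{k-1}.$$
All these quantities are nonnegative. Since $\lambda\le1$ and $N\geq 2$, iteration gives
$$\mathbb E_0\hat\theta\ge w_0+\frac1{4N}\sum_{k=1}^nw_ks_{k-1}. \tag{18}$$
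In (12), we have $M_{k,j}\mathbf 1\ge\pi_{k,j}\mathbf 1$. The coefficients of $\zeta_{k,1},\dots,\zeta_{k,N}$ in $\hat\theta$ therefore sum to at least $w_k$. Given $\mathcal F_0$, the variable $\hat\theta$ is thus Gaussian with variance at least $\max_{k\ge1}w_k^2/N$.

Put $u=n^{-\beta/(1+\beta)}$, and take $n$ so large that $u\le1/100$. If $w_k\ge u^2$ for some $k\ge0$, these bounds on the mean and variance prove the theorem. From now on, assume that $w_k<u^2$ for all $k$.

*The effect of one outage.* Let $M=\lceil1/(8u)\rceil$. Starting from the left of $\{1,\dots,n\}$, form $2M$ consecutive intervals, each with total weight in $[u,2u]$. Suppose that one of them, say $I$, contains no point of $\mathcal T$. For $k\in I$, inequality (17) gives
$$s_{k-1}\ge\frac34\Big(1-\prod_{j\in I,\,j<k}(1-\gamma_j)\Big)\ge\frac38\sum_{j\in I,\,j<k}w_j.$$
Consequently,
$$\sum_{k\in I}w_ks_{k-1}\ge\frac3{16}\Big[\Big(\sum_{k\in I}w_k\Big)^2-\sum_{k\in I}w_k^2\Big]\ge\frac{u^2}8.$$
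By (18), we then have $\hat\theta\ge u^2/(32N)$ with conditional probability at least $1/2$.

*Such an outage occurs with probability bounded below.* Group the intervals into $M$ consecutive pairs. At least $M/2$ pairs have total length at most $2n/M$. The law of $\mathcal T$ is invariant under time reversal. We may therefore assume that, in at least $M/4$ of these pairs, the first interval is at least as long as the second.

Let $F$ be the union of the first intervals of those pairs. For $k$ in such an interval $I$, put $\ell_k=2|I|$. If $k\in\mathcal T$ is followed by a gap longer than $\ell_k$, then the second interval of its pair contains no point of $\mathcal T$. Finally,
$$Q=\sum_I|I|\,\mathbb P(\Lambda>2|I|)\ge c\sum_I|I|^{-\beta}\ge c\,M^{1+\beta}n^{-\beta}\ge c,$$
where the constants depend only on the law of $\Lambda$. Lemma 7 completes the proof. ∎
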